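# Sharp Confidence Bounds for Finite Weight Averaging with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail averaging and LAtest Weight Averaging (LAWA) combine finitely many iterates of Stochastic Gradient Descent (SGD). Wang et al. (2024) study both under the name Finite Weight Averaging (FWA). For convex objectives, bounded second moments and step sizes $c/\sqrt t$, they bound the expected error of the average of the last $k$ iterates by $O(\log(T/k)/\sqrt T)$. Under the same assumptions, and without clipping, we determine the worst-case error at every confidence level $1-\delta\ge1/2$ and for arbitrary weights on the second half of the run. The upper and lower bounds match up to absolute constants. The formula reveals an effect that expectations miss. At confidence $1-1/T$, averaging the last $\sqrt T$ iterates has error $\Theta(1)$, whereas averaging $\sqrt T$ evenly spread checkpoints has error $\Theta(\log T/\sqrt T)$. With the standard choice of $c$, even spreading is optimal for every number of checkpoints and all confidence levels at once.

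**Keywords:** Finite weight averaging, High-probability convergence, Lower bounds.

## 1 Introduction

Averaging is a classical way to reduce the noise in stochastic approximation (Polyak and Juditsky, 1992). It is also used in deep learning, through Stochastic Weight Averaging (Izmailov et al., 2018) and LAWA (Kaddour, 2022). Wang et al. (2024) analyze such rules for a convex objective on a domain of diameter $D$, with stochastic gradients of second moment at most $G^2$. Their main convergence theorem states that the average $\bar w$ of the last $k\le T/2$ iterates satisfies

$$\mathbb E[F(\bar w)-F(w^\star)]\le\frac{2+\log(T/2k)}{\sqrt T}\Big(\frac{D^2}{c}+2cG^2\Big).\tag{1}$$

For checkpoints taken $d$ steps apart, their bound carries an extra factor $d$, which suggests that spacing is harmful.

The order $\log(T/k)/\sqrt T$ cannot be lowered (Harvey et al., 2019). However, (1) says little about a single run. Markov's inequality multiplies it by $1/\delta$, and the result is vacuous for $\delta\le1/\sqrt T$. We determine the actual dependence on $\delta$. As Table 1 shows, the choice of weights then changes the error by a power of $T$.

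*Table 1: Error in units of $DG$ for $c=D/G$ and $k=\lfloor T^a\rfloor$, with $0<a<1$ fixed. Constants may depend on $a$.*

| Output | Expectation (Wang et al.) | Confidence $1-1/T$ (Corollary 4) |
|---|---|---|
| SGD | $O(\log T/\sqrt T)$ | $\Theta(1)$ |
| Last $k$ iterates | $O(\log T/\sqrt T)$ | $\Theta(\min\{1,\sqrt T/k\})$ |
| LAWA, $d=\lfloor T/2k\rfloor$ | $O(\sqrt T/k)$ | $\Theta(1/k+\log T/\sqrt T)$ |

There are two difficulties. First, arbitrary weights can cluster at many time scales, and a sharp bound must account for all of them. Second, the usual analysis contains a sum of squared gradient norms, which need not concentrate under a second-moment assumption.

We address both with a potential that mixes Moreau envelopes, with parameters read off from the weights still to come. Its drift gives the expected error. Its Lipschitz constant bounds the effect of one gradient, however large, because a projected step cannot move farther than $D$.

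### 1.1 Contributions

- We characterize the worst-case quantiles of FWA up to absolute constants, uniformly in the weights, the horizon, the step-size constant and the confidence level (Theorem 3). Linear objectives attain the bound.
- We obtain a closed form for $k$ checkpoints with spacing $d$ (Corollary 4). Increasing $d$ never costs more than a constant factor and can gain a power of $T$.
- We show that equally weighted, evenly spread checkpoints are optimal among all FWA rules with $k$ checkpoints (Corollary 5).

## 2 Related Work

**Averaging algorithms.** Suffix averages were analyzed by Rakhlin et al. (2012) and Shamir and Zhang (2013), and (1) builds on the latter. Harvey et al. (2019) prove a lower bound of order $\log(T/k)/\sqrt T$ for any convex combination of the last $k$ iterates. Our instance in Appendix C.2 is a randomized version of their construction, modified to reuse coordinates.

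**Last iterate.** Zamani and Glineur (2025) obtain exact deterministic rates, and Liu and Zhou (2024) give a general stochastic analysis. Beretta et al. (2026) determine the worst-case expected error for constant steps in every dimension. Moreau envelopes serve as potentials in Davis and Drusvyatskiy (2019). An envelope whose parameter shrinks toward the horizon appears in Grimmer and Shen (2026) and Condat and Richtárik (2026). Our potential is a mixture of envelopes of this kind.

**High probability.** Logarithmic dependence on $1/\delta$ is known for light-tailed noise (Harvey et al., 2019; Liu and Zhou, 2024). Cesari and Colomboni (2026) find sharp last-iterate quantiles in fixed dimension for Lipschitz sample losses. For heavier tails, the closest upper bounds without clipping are those of Eldowa and Paudice (2024) and Suvorikova et al. (2026). Under moment assumptions these are polynomial in $1/\delta$. Sadiev et al. (2023) and Ou et al. (2026) use rare large gradients to prove lower bounds for the last iterate, as we do for weighted averages. Liu (2025, Appendix A) discusses obstacles to logarithmic confidence bounds on bounded domains and leaves the averaged case open. These works do not characterize the quantiles for general weights or spaced checkpoints.

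**Analytic tools.** We use the maximal function of Hardy and Littlewood (1930), the rising sun construction of Riesz (1932) and the reverse maximal inequality of Stein (1969). We also follow the standard separation of one large summand from many bounded ones (Hoffmann-Jørgensen, 1974; Hitczenko and Montgomery-Smith, 2001).

## 3 Problem Setup

An *instance* consists of an objective $F$, a measurable oracle $\hat g$, a domain $W$ and a starting point $w_1\in W$, in a Euclidean space of any finite dimension.

**Assumption 1 (Convex function).** $F$ is convex.

**Assumption 2 (Bounded second moment).** The samples $z_1,z_2,\dots$ are i.i.d. For every $w\in W$, we have $\mathbb E\,\hat g(w,z)\in\partial F(w)$ and $\mathbb E\|\hat g(w,z)\|^2\le G^2$.

**Assumption 3 (Bounded domain).** $W$ is closed and convex, with diameter at most $D$.

These assumptions make $F$ a $G$-Lipschitz function on $W$. Let $w^\star$ minimize it there. Throughout, $T\ge2$, $0<\delta\le1/2$ and $\ell=\log(1/\delta)$. We take $0<c\le D\sqrt T/G$, since for larger $c$ the bound (1) exceeds the trivial bound $DG$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\log_+=\max\{\log,0\}$.

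### 3.1 SGD, LAWA, and FWA

**SGD.** The iterates are $w_{t+1}=\Pi_W\big(w_t-\frac c{\sqrt t}\hat g(w_t,z_t)\big)$, where $\Pi_W$ is the Euclidean projection.

**FWA.** The output is $\bar w=\sum_t\rho_tw_t$. The weights are deterministic and nonnegative, sum to one, and vanish outside $(T/2,T]$.

**LAWA.** This is the case $\rho_t=1/k$ for $t\in\{T,T-d,\dots,T-(k-1)d\}$, where $kd\le T/2$. Tail averaging is $d=1$, and SGD is $k=1$.

### 3.2 The Maximal Function

Let $\sigma$ be a nonnegative, finitely supported sequence on $\mathbb Z$. Write $\sigma(I)$ for its sum over $I$ and $|\sigma|$ for its total mass. Define

$$\sigma^*_t=\max_{m\ge1}\frac{\sigma(t,t+m]}m.$$

**Lemma 1.** For $y>0$, let $N(y)=\#\{t:\sigma_t^*>y\}$. Then:

- (a) $N(y)\le|\sigma|/y$ and $N(y)\le\frac2y\sum_{t:\sigma_t>y/2}\sigma_t$.
- (b) $\sum_t(\sigma_t^*)^q\le2^{q+1}\sum_t\sigma_t^q$ for $q\ge2$.
- (c) $\sum_{t:\sigma_t^*>y}\sigma_t^*\ge\frac12\sum_t\sigma_t\log_+(\sigma_t/y)$.

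These facts are classical. Appendix A.1 proves them in this form.

### 3.3 Quantiles and Three Functionals of the Weights

Let $q_\delta(X)=\min\{y:\mathbb P(X>y)\le\delta\}$. The worst-case error at confidence $1-\delta$ is

$$Q_\delta(\rho)=\sup_{\text{instances}}q_\delta\big(F(\bar w)-F(w^\star)\big).$$

Put $B=\lceil D\sqrt T/(cG)\rceil$. Late in the run, crossing the domain takes about $B$ steps at full speed and about $B^2$ steps by diffusion. Accordingly, define the *blocks* $I_j=(jB,(j+1)B]$, the *long blocks* $J_i=(iB^2,(i+1)B^2]$ and the block masses $p_j=\rho(I_j)$.

The *concentration* of the weights is

$$K=1+\sum_i\sum_{t\in J_i}\rho_t\log_+\frac{B^2\rho_t}{\rho(J_i)},$$

where terms with $\rho_t=0$ are omitted. The *one-jump level* $S_\delta$ is the unique positive solution of

$$\sum_jp_j\log_+\frac{p_j}{S_\delta}=B\delta S_\delta.\tag{2}$$

The *many-jump level* is

$$Z_\delta=q_\delta\Big(\sum_jp_j\beta_j\Big),\qquad\beta_j\ \text{independent Bernoulli}\Big(\frac1{2B}\Big).$$

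Both $S_\delta$ and $Z_\delta$ are at most $1$.

## 4 Convergence Analysis

We begin with the expectation, which is the first term of the main result. Set

$$\mathcal E(\rho)=\frac{D^2}{c\sqrt T}+\frac{cG^2}{\sqrt T}K.$$

**Proposition 2.** Under Assumptions 1–3, the worst-case expected error of FWA is $\asymp\min\{DG,\mathcal E(\rho)\}$.

**Remark.** For any $k\le T/2$ equally weighted checkpoints, Jensen's inequality gives
$$K\le1+\log\big(B^2\lceil T/B^2\rceil/k\big)\le1+\log(T/k)+B^2/T.$$
Hence $\mathcal E(\rho)\lesssim\big(D^2/c+cG^2\log(T/k)\big)/\sqrt T$. This contains (1) up to a constant and has no dependence on $d$.

**Theorem 3.** Under Assumptions 1–3, for all FWA weights $\rho$ and all $0<\delta\le1/2$,

$$\boxed{\,Q_\delta(\rho)\asymp\min\Big\{DG,\ \frac{D^2}{c\sqrt T}+\frac{cG^2}{\sqrt T}K+DG\,(S_\delta+Z_\delta)\Big\}.}$$

The lower bound holds already for linear objectives.

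The upper bounds of both results are proved in Appendix B, and the lower bounds in Appendix C.

**Remark.** The term $S_\delta$ comes from one rare gradient whose size is matched to the weights ahead of it. The term $Z_\delta$ comes from repeated gradients that throw the iterate across the domain. Both depend on $\rho$ only through the block masses. Rearranging weight inside a block therefore affects only the expectation term.

To evaluate the formula, define for integers $\nu\ge1$

$$\psi_\delta(\nu)=\begin{cases}\dfrac{\log(1+B\delta/\nu)}{B\delta},&\nu\le B\delta,\\[3mm]\min\Big\{1,\dfrac{\ell}{\nu\log(e+\ell B/\nu)}\Big\},&\nu>B\delta.\end{cases}$$

**Corollary 4.** Let $c=D/G$, so that $B=\lceil\sqrt T\rceil$. For LAWA with $k$ checkpoints and spacing $d$,

$$Q_\delta\asymp DG\Big(\frac{\log(T/k)}{\sqrt T}+\psi_\delta(\nu)\Big),\qquad\nu=\min\{k,\lceil kd/B\rceil\}.$$

**Remark.** The number $\nu$ counts, up to a constant, the checkpoints that are $\sqrt T$ steps apart. The error grows polynomially in $1/\delta$ until $\delta$ reaches $\nu/B$, and at most logarithmically afterwards. Consecutive averaging needs about $\nu\sqrt T$ iterates to reach a given $\nu\ge2$, while spaced averaging needs only $\nu$.

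**Corollary 5.** Let $c=D/G$ and $k\le T/2$. Let $\rho^\circ$ be LAWA with $d=\lfloor T/2k\rfloor$. Then $Q_\delta(\rho^\circ)\lesssim Q_\delta(\rho)$ for all FWA weights $\rho$ with at most $k$ nonzero entries and all $\delta\le1/2$.

**Remark.** At $\delta=1/T$, every such rule has error $\gtrsim DG/k$. Thus, up to logarithms, $\sqrt T$ checkpoints are necessary and sufficient for the rate $1/\sqrt T$ at this confidence. Appendix D proves both corollaries.

## 5 Conclusions

The worst-case error of FWA at a prescribed confidence is its worst-case mean plus two terms determined by the block masses of the weights. This gives a theoretical reason to space checkpoints, as LAWA does: a rare large gradient can then spoil only a small share of the average.

**Limitation.** The constants are not optimized, and the weights must lie in the second half of the run, as in (1). The lower bounds may use a dimension that grows with $T$. They also use general unbiased oracles, which need not be gradients of convex sample losses. Lighter-tailed noise can give smaller quantiles. We do not address the generalization bounds of Wang et al.

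## Appendix A. Proof of Some Basic Properties

We write $S=S_\delta$ and $Z=Z_\delta$ from now on.

### A.1 Proof of Lemma 1

(a) The set $\Omega=\{t:\sigma^*_t>y\}$ is finite. Take its smallest element $t$ and an $m$ with $\sigma(t,t+m]>ym$. Delete $t,\dots,t+m-1$ from $\Omega$ and repeat. The intervals $(t,t+m]$ obtained are disjoint, so $yN(y)\le|\sigma|$. For the second bound, apply the first at level $y/2$ to the sequence $\sigma_t\mathbf 1\{\sigma_t>y/2\}$.

(b) Insert the second bound of (a) into $\int_0^\infty qy^{q-1}N(y)\,dy$. This gives the constant $2^qq/(q-1)\le2^{q+1}$.

(c) Let $\{a,\dots,b\}$ be a maximal run of consecutive elements of $\Omega$. Since $a-1\notin\Omega$,
$$\sigma(a-1,b+1]\le y(b-a+2)\le2y(b-a+1).$$
If $\sigma_t>y$, then $t-1\in\Omega$. Summing over runs therefore gives $N(y)\ge\frac1{2y}\sum_{t:\sigma_t>y}\sigma_t$. This holds at every level, and the left side of (c) is at least $\int_y^\infty N(y')\,dy'$. ∎

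### A.2 Normalization

Let $\eta=c/\sqrt T$. Put $x_t=w_t/(\eta G)$, $g_t=\hat g(w_t,z_t)/G$ and $f(x)=(F(\eta Gx)-F(w^\star))/(\eta G^2)$. We keep the name $W$ for the rescaled domain and write $\mathbb E_t$ for the expectation given $z_1,\dots,z_{t-1}$. Then

$$x_{t+1}=\Pi_W(x_t-a_tg_t),\qquad a_t=\sqrt{T/t},\qquad\mathbb E_tg_t\in\partial f(x_t),\qquad\mathbb E_t\|g_t\|^2\le1.$$

We have $a_t\in[1,2]$ for $T/4\le t\le T$, and $\sum_{t\le T}a_t\le2T$. The diameter bound becomes $D/(\eta G)\in[B/2,B]$. On $W$, the function $f$ is $1$-Lipschitz and takes values in $[0,B]$.

In these units, with $\bar x=\sum_t\rho_tx_t$, Theorem 3 says that the worst-case quantile of $f(\bar x)$ is of order

$$\min\{B,\ B^2/T+K+BS+BZ\}.\tag{3}$$

Proposition 2 says that the worst-case mean is of order $\min\{B,B^2/T+K\}$.

### A.3 Splitting the Blocks

**Lemma 6.** Let $s>0$ and $s\ge Z$. The indices with $p_j\le s$ can be split into sets $\mathcal H$ and $\mathcal L$ such that

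$$\sum_{j\in\mathcal H}p_j\le24s,\qquad\sum_{j\in\mathcal L}\big(e^{\ell p_j/(8s)}-1\big)\le12B\ell.$$

*Proof.* Let $X=\sum_{j:p_j\le s}p_j\beta_j$, so that $\mathbb P(X>s)\le\delta$. When the partial sums first exceed $s$, they are at most $2s$, and the remaining terms are independent of the past. Hence $\mathbb P(X>y+2s)\le\delta\,\mathbb P(X>y)$ for $y\ge0$, and so $\mathbb P(X>2ns)\le\delta^n$. With $\theta=\ell/(4s)$,

$$\mathbb Ee^{\theta X}\le\sum_{n\ge0}\delta^n\delta^{-(n+1)/2}\le4\delta^{-1/2}\le e^{3\ell}.$$

By independence,

$$\sum_{j:p_j\le s}\log\Big(1+\frac{e^{\theta p_j}-1}{2B}\Big)\le3\ell.$$

Put $y_j=(e^{\theta p_j/2}-1)/(2B)$. The $j$th summand equals $\log\big(1+y_j(e^{\theta p_j/2}+1)\big)$. If $y_j>1$, it is at least $\theta p_j/2$, and we put $j$ in $\mathcal H$. Otherwise it is at least $y_j/2$, and we put $j$ in $\mathcal L$. Both bounds follow. ∎

## Appendix B. Proof of the Upper Bounds

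### B.1 The Potential and the Expected Error

Set $\mu=2B^2/T+17K$. For a sequence $\sigma$ and $r>0$, define

$$R^\sigma_t(r)=\max_{m\ge1}\ \sigma(t,t+m]\min\{1,r/m\}.$$

This quantity is nondecreasing in $r$, is monotone and subadditive in $\sigma$, and is at most $r\sigma_t^*$.

**Lemma 7.** Let $0\le\sigma\le\rho$. There are numbers $\epsilon_1,\dots,\epsilon_T\ge0$ and deterministic nonnegative $C^1$ functions $V_0,\dots,V_T$ with the following properties. The function $V_t$ is constant for $t\le T/4$, and $V_0+\sum_t\epsilon_t\le\mu$. Moreover, for $1\le t\le T$, $x\in W$ and $r>0$,

$$\sigma_tf(x_t)+\mathbb E_tV_t(x_{t+1})\le V_{t-1}(x_t)+\epsilon_t,\tag{4}$$

$$\|\nabla V_t(x)\|\le\min\big\{8R^\sigma_t(B),\ 8R^\sigma_t(r)+V_t(x)/r\big\}.\tag{5}$$

*Proof.* **Step 1: one envelope.** For integers $m\ge0$, let

$$\Phi_m(x)=\min_{v\in W}\big\{mf(v)+\tfrac12\|x-v\|^2\big\}.$$

This Moreau envelope is $C^1$, with gradient $x-v$, where $v$ is the minimizer (Moreau, 1965). Let $x\in W$. Comparing $v$ with $x$ and with a minimizer of $f$ gives
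$$0\le\Phi_m(x)\le\min\{mf(x),B^2/2\},\qquad\tfrac12\|x-v\|^2\le m(f(x)-f(v))\le m\|x-v\|.$$
Thus $\|\nabla\Phi_m\|\le\min\{2m,B,\sqrt{2\Phi_m}\}$ on $W$. Distinguishing whether this norm exceeds $2r$, we obtain

$$\|\nabla\Phi_m\|\le2\min\{m,B\},\qquad\|\nabla\Phi_m\|\le2\min\{m,r\}+\Phi_m/r.\tag{6}$$

Now let $T/4<t\le T$, and let $v$ be the minimizer for $\Phi_{m+1}(x_t)$. Then $f(v)\le f(x_t)$. Nonexpansiveness of the projection, convexity and $a_t\in[1,2]$ give

$$\begin{aligned}\mathbb E_t\Phi_m(x_{t+1})&\le mf(v)+\tfrac12\|x_t-v\|^2-a_t(f(x_t)-f(v))+2\\&\le\Phi_{m+1}(x_t)-f(x_t)+2.\end{aligned}\tag{7}$$

**Step 2: a mixture.** For $y\ge0$, let $\Lambda_t(y)=\max_{m\ge0}\{\sigma(t,t+m]-ym\}$, and let $m_t(y)$ be the smallest maximizer. The function $\Lambda_t$ is piecewise linear with slope $-m_t(y)$. Both $\Lambda_t$ and $m_t$ vanish for $y\ge\sigma_t^*$. Hence

$$\int_y^\infty m_t(y')\,dy'=\Lambda_t(y),\qquad\Lambda_t(0)=\sum_{t'>t}\sigma_{t'}.\tag{8}$$

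Define $U_t=\int_0^{\sigma_t^*}\Phi_{m_t(y)}\,dy$, a finite combination of envelopes. Since $\Phi_0=0$ on $W$, enlarging the range of integration does not change $U_t$ there.

For $m\ge1$, the expression maximized in $\Lambda_{t-1}(y)$ is $\sigma_t-y$ plus the expression for $\Lambda_t(y)$ at $m-1$. So $m_{t-1}(y)$ is either $m_t(y)+1$ or $0$. In both cases, (7) and $\Phi_{m+1}\le(m+1)f$ give

$$\mathbb E_t\Phi_{m_t(y)}(x_{t+1})\le\Phi_{m_{t-1}(y)}(x_t)+\big(m_t(y)-m_{t-1}(y)\big)f(x_t)+2.$$

Integrate over $0<y<\sigma_{t-1}^*+\sigma_t^*$ and use (8). This yields

$$\sigma_tf(x_t)+\mathbb E_tU_t(x_{t+1})\le U_{t-1}(x_t)+2(\sigma_{t-1}^*+\sigma_t^*).\tag{9}$$

For the gradient, write $R=R_t^\sigma(r)$. Since $\sigma(t,t+m]\le R+mR/r$ for all $m$, we have $\Lambda_t(R/r)\le R$. Splitting the integral at $R/r$ gives $\int_0^\infty\min\{m_t(y),r\}\,dy\le2R$. By (6),

$$\|\nabla U_t\|\le\min\big\{4R^\sigma_t(B),\ 4R^\sigma_t(r)+U_t/r\big\}\quad\text{on }W.\tag{10}$$

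**Step 3: restarting on long blocks.** For each $i$ with $\rho(J_i)>0$, let $\sigma^i$ and $\rho^i$ be the restrictions of $\sigma$ and $\rho$ to $J_i$. Let $U^i_t$ be the mixture built from $\sigma^i$. Put

$$t_i=\max\{(i-1)B^2,\lfloor T/4\rfloor\},\qquad y_i=\rho(J_i)\max\{B^{-2},4/T\}.\tag{11}$$

The support of $\rho^i$ begins more than $\min\{B^2,T/4\}$ steps after $t_i$. Hence $(\sigma^i)^*_{t_i}\le y_i$, and $U^i_{t_i}\le y_iB^2/2$ on $W$. For $t\le t_i$, replace $U_t^i$ by the constant $y_iB^2/2$. Set

$$V_t=\sum_iU_t^i,\qquad\epsilon_t=2\sum_{i:t_i<t}\big((\rho^i)^*_{t-1}+(\rho^i)^*_t\big).$$

Then (4) follows from (9). The function $U^i_t$ is nonconstant only if $(i-1)B^2<t<(i+1)B^2$, which holds for at most two $i$. So (5) follows from (10).

At most $2B^2$ indices $t\ge t_i$ have $(\rho^i)_t^*>0$. Integrating the second bound of Lemma 1(a) above the level $2\rho(J_i)/B^2$ therefore gives

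$$\sum_{t\ge t_i}(\rho^i)_t^*\le4\rho(J_i)+2\sum_{t\in J_i}\rho_t\log_+\frac{B^2\rho_t}{\rho(J_i)}.$$

Thus $\sum_t\epsilon_t\le16K$. Also $V_0\le\frac12+2B^2/T$, which completes the proof. ∎

By (4), the process

$$Y_t=\sum_{t'\le t}\sigma_{t'}f(x_{t'})+V_t(x_{t+1})+\sum_{t'>t}\epsilon_{t'}$$

satisfies $\mathbb E_tY_t\le Y_{t-1}$, $Y_0\le\mu$ and $Y_T\ge\sum_t\sigma_tf(x_t)$. Taking $\sigma=\rho$ and using convexity gives $\mathbb Ef(\bar x)\le\mu$. Since also $f\le B$, the upper bound of Proposition 2 follows.

### B.2 Proof of the Upper Bound in Theorem 3

We use two observations. First, let $T/4<t\le T$, and let $\varphi$ be an $L$-Lipschitz function on $W$ determined by the past. Since $\|x_{t+1}-x_t\|\le2\|g_t\|$ and $W$ has diameter at most $B$,

$$\operatorname{Var}_t\varphi(x_{t+1})\le4L^2,\qquad|\varphi(x_{t+1})-\mathbb E_t\varphi(x_{t+1})|\le BL.\tag{12}$$

For $t\le T/4$ we apply (12) only to constant functions, where it is trivial.

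Second, let $\pi_j=\sigma(I_j)$ and $t\in I_j$. The interval $(t,t+m]$ is covered by $\lceil m/B\rceil+1\le3\max\{1,m/B\}$ consecutive blocks starting with $I_j$. Hence

$$R^\sigma_t(B)\le3\pi_{j-1}^*\le3\max_i\pi_i.\tag{13}$$

Set $s=11000S+Z+2\mu/B$ and $u=Bs$. We split the upper bound $\sum_t\rho_tf(x_t)$ on $f(\bar x)$ into three parts: the blocks with $p_j>s$, and the sets $\mathcal H$ and $\mathcal L$ of Lemma 6.

**Blocks with $p_j>s$.** Let $\sigma$ be the restriction of $\rho$ to these blocks. Let $L_t$ be the Lipschitz constant of $\min\{V_t,u\}$ on $W$. Applying (5) along segments in $W$ gives, for every $r>0$,
$$L_t\le\min\{8R^\sigma_t(B),\ 8R^\sigma_t(r)+u/r\}.$$
So $L_t>9u/r$ forces $R_t^\sigma(\min\{r,B\})>u/r$. Let $n(r)$ be the number of $t$ with $L_t>9u/r$.

If $r\ge B$, each such $t$ has $\sigma_t^*>u/(rB)$. Lemma 1(a) gives $n(r)\le rB|\sigma|/u$.

If $r<B$, remove from $\sigma$ the blocks with $p_j\le u/(6r)$, and call the remainder $\sigma'$. By (13), the removed part contributes at most $u/(2r)$ to $R^\sigma_t(r)$. Each such $t$ therefore has $(\sigma')_t^*>u/(2r^2)$, and

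$$n(r)\le\frac{2r^2}u\sum_{j:p_j>s}p_j\mathbf 1\{r>u/(6p_j)\}.$$

Integrate these bounds, and use $s\ge6\sqrt e\,S$ and (2):

$$\sum_tL_t^2=162u^2\int_0^\infty\frac{n(r)}{r^3}\,dr\le162u\sum_{j:p_j>s}p_j\Big(1+2\log\frac{6p_j}s\Big)\le324\,uB\delta S.$$

The process $\min\{Y_t,u\}$ is a supermartingale whose initial value is at most $\mu\le u/2$. Given the past, it is an $L_t$-Lipschitz function of $x_{t+1}$, because the other terms of $Y_t$ are known and nonnegative. By (12), its martingale part has variance at most $4\sum_tL_t^2$. Chebyshev's inequality gives

$$\mathbb P\Big(\sum_t\sigma_tf(x_t)\ge u\Big)\le\frac{16\sum_tL_t^2}{u^2}\le\frac{5184\,\delta S}s\le\frac\delta2.$$

**Blocks in $\mathcal H$.** Since $f\le B$, these contribute at most $24u$.

**Blocks in $\mathcal L$.** Now let $\sigma$ be the restriction of $\rho$ to these blocks, with block masses $\pi_j$. Put $\Delta_t=V_t(x_{t+1})-\mathbb E_tV_t(x_{t+1})$. By (4),
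$$\sum_t\sigma_tf(x_t)\le\mu+\sum_t\Delta_t.$$
By (5) and (13), $V_t$ is $24\pi^*_{j-1}$-Lipschitz on $W$ for $t\in I_j$.

Let $\phi(y)=e^y-1-y$. A centered variable $X\le b$ satisfies $\log\mathbb Ee^{\lambda X}\le\phi(\lambda b)\,\mathbb EX^2/b^2$ for $\lambda,b>0$ (Bennett, 1962). Apply this conditionally, using (12) and $\lambda=\ell/(384u)$:

$$\log\mathbb E\,e^{\lambda\sum_t\Delta_t}\le\frac4B\sum_j\phi\Big(\frac{\ell\pi_j^*}{16s}\Big)\le\frac8B\sum_{j\in\mathcal L}\phi\Big(\frac{\ell p_j}{8s}\Big)\le96\ell.$$

The second inequality applies Lemma 1(b) to each term of the power series of $\phi$. The third is Lemma 6. Hence $\sum_t\Delta_t\le98\ell/\lambda=37632u$, except with probability $\delta^2\le\delta/2$.

Adding the three parts, $f(\bar x)\le4\cdot10^4u$ with probability at least $1-\delta$. Together with $f\le B$, this is the upper bound in (3). ∎

## Appendix C. Proof of the Lower Bounds

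It suffices to construct normalized instances with a linear objective, diameter at most $10B$, second moment at most $100$, and an unbiased oracle that may depend on $t$.

To see this, add a clock coordinate $\tau\in[0,1]$ that starts at $0$, with objective term $-\tau/(2T)$ and exact gradient. A similar device is used by de Feo (2026). At step $t\le T$ the clock equals $\sum_{t'<t}a_{t'}/(2T)$, so the oracle can read $t$ from its query. At all other clock values, let it return the exact gradient. The clock can only increase the error. Finally, divide points and gradients by $22$ and objective values by $22^2$. The new instance has diameter at most $B/2$ and second moment at most $1$, so it is admissible.

We will use that $\mathbb P(X\ge y)>\delta$ implies $q_\delta(X)\ge y$.

### C.1 The Term $B^2/T$

Take $W=[0,B]$, $x_1=B$ and $f(x)=\min\{1,B/(4T)\}\,x$, with exact gradients. All iterates are at least $B/2$, so $f(\bar x)\ge\frac18\min\{B,B^2/T\}$.

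If $B>T/8$, this proves both lower bounds. Assume from now on that $B\le T/8$.

### C.2 The Term $K$

Let

$$M=\sum_{T/4\le t<T}\ \max_{1\le m\le B^2}\frac{\rho(t,t+m]}m.$$

Taking $m=1$ shows that $M\ge1$. With $y_i$ as in (11), suppose that $(\rho^i)_t^*>y_i$. The maximizing length is then less than $\min\{B^2,T/4\}$, so $T/4<t<T$ and $t\in J_{i-1}\cup J_i$. Each $t$ arises for at most two values of $i$. Lemma 1(c) gives

$$2M\ge\frac12\sum_i\sum_{t\in J_i}\rho_t\log_+\frac{\rho_t}{y_i}\ge\frac12\Big(K-1-\frac{4B^2}T\Big).$$

Thus $K\le5M+4B^2/T$, and it suffices to produce an error of order $M$.

For each $T/4\le t<T$, round a maximizing length in $M$ up to a power of two $m_t<2B^2$. The numbers $b_t=\rho(t,t+m_t]/m_t$ sum to at least $M/2$.

Use one coordinate $(m,i)$ for each power of two $m<2B^2$ and each residue $i$ modulo $m$. There are fewer than $4B^2$ coordinates. Let $W$ be the box with sides $[0,3]$, start at $0$, and set $f(x)=\sum_{m,i}x^{(m,i)}/m$. Then $\|\nabla f\|^2\le2$.

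At each step $T/4\le t<T$, add independent noise $\zeta_t$ to coordinate $(m_t,t\bmod m_t)$ of the gradient. The noise equals $-4$ with probability $3/4$ and $12$ with probability $1/4$. The oracle is unbiased and has second moment at most $50$.

If $\zeta_t=-4$, that coordinate becomes $3$. During the next $m_t-1$ steps it receives no noise and loses at most $2/m_t$ per step. It is therefore at least $1$ at all times in $(t,t+m_t]$ up to $T$. Different steps that use the same coordinate have disjoint such intervals. Hence

$$f(\bar x)\ge\sum_tb_t\mathbf 1\{\zeta_t=-4\}.$$

The sum of the missing terms has mean $\frac14\sum_tb_t$. By Markov's inequality, $f(\bar x)\ge\frac14\sum_tb_t\ge M/8$ with probability at least $2/3>\delta$. With C.1, this gives the term $K$ and also the lower bound of Proposition 2.

### C.3 The Term $BS$

If $S<8B/T$, then C.1 suffices. So assume that $S\ge8B/T$.

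For each $j$ with $p_j^*>S$, let $n_j<1/S$ be a length attaining $p_j^*$. Call the steps $t\in I_j$ *active*, and put

$$m_t=2n_jB,\qquad r_t=B\sqrt{S/p_j^*}\le B.$$

The interval $(t,t+m_t]$ contains $I_{j+1},\dots,I_{j+n_j}$, so $\rho(t,t+m_t]/m_t\ge p_j^*/(2B)$. Since $m_t<T/4$, active steps lie in $(T/4,T)$. By Lemma 1(c) and (2),

$$\sum_{t\text{ active}}r_t^{-2}=\frac1{BS}\sum_{j:p_j^*>S}p_j^*\ge\frac\delta2.\tag{14}$$

Let $\gamma_t\le1/8$ be the integer power of two in $\big(r_t/(8m_t),\,r_t/(4m_t)\big]$. Use one coordinate for each distinct value $\gamma$ of the $\gamma_t$. Take
$$f(x)=\sum_\gamma\gamma x^{(\gamma)},\qquad W=\{x\ge0:\|x\|\le4B\},\qquad x_1=0.$$
Then $\|\nabla f\|\le1$.

The oracle is exact unless the step is active and the query is $0$. In that case it adds independent noise $\zeta_t$ to coordinate $\gamma_t$. With $\kappa_t=\min\{3/4,6r_t^{-2}\}$, the noise equals $-2r_t$ with probability $\kappa_t$, equals $6r_t$ with probability $\kappa_t/3$, and is $0$ otherwise. It is centered and has variance $16\kappa_tr_t^2\le96$.

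By (14), some $\zeta_t$ is negative with probability at least $\min\{3/4,1-e^{-3\delta}\}>\delta$. The iterate stays at $0$ until the first such step $t$. Coordinate $\gamma_t$ then becomes $a_t(2r_t-\gamma_t)\in[r_t,4B]$, and the other coordinates remain $0$. Afterwards it loses at most $2\gamma_t$ per step, so it is at least $r_t/2$ at all times in $(t,t+m_t]$ up to $T$. Therefore

$$f(\bar x)\ge\frac{\gamma_tr_t}2\,\rho(t,t+m_t]\ge\frac{r_t^2}{16}\cdot\frac{p_j^*}{2B}=\frac{BS}{32}.$$

### C.4 The Term $BZ$

If $B<8$, then $BZ\le8K$. So assume that $B\ge8$.

Let $W=[0,5B]$ and $x_1=0$. The oracle returns $-5B$ with probability $B^{-2}$, which we call a jump, and returns $1$ otherwise. Its second moment is at most $26$. Its mean is $\gamma=1-B^{-2}-5/B\ge1/4$, and we take $f(x)=\gamma x$.

Suppose that $p_j>0$. Since $B\le T/8$, the block $I_{j-1}$ lies in $(T/4,T)$. A jump in $I_{j-1}$ moves the iterate to $5B$, and each later step lowers it by at most $2$. So $x_t\ge B$ for all $t\in I_j$ with $t\le T$.

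Different blocks contain a jump independently, each with probability $1-(1-B^{-2})^B\ge1/(2B)$. Thus $f(\bar x)$ stochastically dominates $\frac B4\sum_jp_j\beta_j$, and $q_\delta(f(\bar x))\ge BZ/4$.

Taking the worst of the four instances proves the lower bound in (3). ∎

## Appendix D. Proof of the Corollaries

**Lemma 8.** Let $\nu\ge1$ be an integer.

- (a) If $p_j\le4/\nu$ for all $j$, then $S+Z\lesssim\psi_\delta(\nu)+1/B$.
- (b) If at most $16\nu$ of the $p_j$ are nonzero, then $S+Z\gtrsim\psi_\delta(\nu)$.

*Proof.* Write $x=B\delta/\nu$, $y=B\delta S$, $\gamma=\ell B/\nu=\ell xe^\ell$ and $h=\ell/\log(e+\gamma)$. When $x<1$, we have $\psi_\delta(\nu)=\min\{1,h/\nu\}$ and

$$1/3\le h\le2/x.\tag{15}$$

The first inequality holds because $e+\ell e^\ell\le e^{3\ell}$ for $\ell\ge\log2$. For the second, $h\le2$ if $x\ge e^{-\ell/2}$, and $h\le\ell\le2/x$ otherwise.

(a) Equation (2) gives $0<y\le\log_+(4x/y)$. Hence $e^y-1\le ye^y\le4x$, and

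$$S\le\frac{4\log(1+x)}{B\delta}\le\frac4\nu.$$

If $x\ge1$, Markov's inequality gives $Z\le1/(2B\delta)\le\psi_\delta(\nu)$, and the claim follows.

Let $x<1$. Then $S\le12h/\nu$ by (15). The variable $X=\frac\nu4\sum_jp_j\beta_j$ is a sum of independent $[0,1]$-valued terms and has mean $\nu/(8B)$. Chernoff's bound gives $\mathbb P(X\ge m)\le(e\,\mathbb EX/m)^m$ for $m\ge\mathbb EX$. For $m=2(h+\nu/B)$,

$$\frac m{e\,\mathbb EX}=\frac{16}e\Big(1+\frac\gamma{\log(e+\gamma)}\Big)\ge\frac{16}{e^2}\cdot\frac{e+\gamma}{\log(e+\gamma)}\ge\sqrt{e+\gamma}.$$

So $\mathbb P(X\ge m)\le\delta$, and $Z\le8h/\nu+8/B$. Since also $S+Z\le2$, the claim follows.

(b) The function $p\mapsto p\log_+(p/S)$ is convex. Jensen's inequality and (2) give $y\ge\log(x/(16y))$. Hence $x\le16ye^y\le e^{17y}-1$, that is, $S\ge\log(1+x)/(17B\delta)$. This settles the case $x\ge1$.

Let $x<1$ and $s=eS+Z$. By (15), $\psi_\delta(\nu)\le\min\{1,2/(B\delta)\}$. So we are done if $y\ge1/4$ or $s\ge1/96$.

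Otherwise, (2) shows that the blocks with $p_j>s$ have total mass less than $1/4$. By Lemma 6, the same holds for $\mathcal H$. Thus $\mathcal L$ has mass at least $1/2$. Jensen's inequality and Lemma 6 give

$$16\nu\big(e^{\ell/(256\nu s)}-1\big)\le12B\ell.$$

Therefore $s\ge h/(256\nu)$. ∎

For both corollaries, $c=D/G$ gives $T\le B^2\le4T$, so all weights lie in $J_0$. Any weights with at most $k$ nonzero entries then satisfy $K\ge1+\log(B^2/k)$, by Jensen's inequality. Equality holds for $k$ equal weights. This value is $\asymp\log(T/k)$ for $k\le T/2$.

**Proof of Corollary 4.** The checkpoints occupy at most $\min\{k,\lceil kd/B\rceil+1\}\le2\nu$ blocks. Each block has mass at most $\min\{1,\lceil B/d\rceil/k\}\le4/\nu$. Both parts of Lemma 8 therefore apply. The term $1/B$ is absorbed by $\log(T/k)/\sqrt T$. The resulting expression is $\lesssim DG$, so the minimum in Theorem 3 can be dropped. ∎

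**Proof of Corollary 5.** For $\rho^\circ$ we have $kd\ge T/4\ge B^2/16$, so its parameter satisfies $\nu\ge\min\{k,B\}/16$. Any competing $\rho$ occupies at most $\min\{k,B\}\le16\nu$ blocks. Lemma 8(b), the lower bound on $K$ and Theorem 3 give

$$Q_\delta(\rho)\gtrsim DG\Big(\frac{\log(T/k)}{\sqrt T}+\psi_\delta(\nu)\Big).$$

By Corollary 4, the right side is $\asymp Q_\delta(\rho^\circ)$. ∎
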